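# The exact threshold of solvability for systems of generalized variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of variational inequalities on a sunny nonexpansive retract of a real $L^p$ space, $1<p<\infty$. The unknowns are coupled by independently chosen operators with prescribed Lipschitz and accretivity constants. For an irreducible system with a mild condition on its diagonal terms, these constants determine a number $\kappa$. If $\kappa\le1$, every instance on a bounded set is solvable, and an explicit iteration finds approximate solutions at a cost independent of the dimension. If $\kappa>1$, some bounded instance in $L^p[0,1]$ has no approximate solutions. In dimension $d$, every algorithm then needs $e^{\Omega(d)}$ operator evaluations in the worst case to reach a fixed accuracy. For rational data, the problem with $\kappa>1$ is PPAD-hard even for affine operators on a polytope.

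We compute $\kappa$ for the usual systems of two inequalities in Hilbert space. For $\alpha_i$-inverse strongly monotone operators and steps $\rho_i$, the exact condition is $\rho_1/\alpha_1+\rho_2/\alpha_2\le4$. For operators that are only accretive and Lipschitz, $\kappa>1$ for all positive steps and every $p$.

*Key words:* system of variational inequalities; accretive mapping; relaxed cocoercive mapping; sunny nonexpansive retraction; complexity.

## 1. Introduction

Let $E$ be a real $L^p$ space, $1<p<\infty$, with duality mapping $J$. Let $Q_C$ be a sunny nonexpansive retraction of $E$ onto a closed convex set $C$. Given $A_i,g_i:E\to E$ and $\rho_1,\rho_2>0$, consider the problem of finding $x_1,x_2\in C$ with

$$
\begin{cases}
\langle \rho_1A_1x_2+x_1-g_1x_2,\ J(z-x_1)\rangle\ge0,\\
\langle \rho_2A_2x_1+x_2-g_2x_1,\ J(z-x_2)\rangle\ge0,
\end{cases}\qquad \forall z\in C. \tag{1.1}
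$$

Equivalently,

$$
x_1=Q_C(g_1x_2-\rho_1A_1x_2),\qquad x_2=Q_C(g_2x_1-\rho_2A_2x_1).
$$

Jeong [11] gave an explicit iteration for this fixed point system, with relaxed cocoercive $A_i$ and strongly accretive $g_i$. His inequalities use the test points $g_i(z)$, which gives (1.1) when $g_i(C)=C$.

For $g_1=g_2=I$ the problem becomes

$$
x_1=Q_C(x_2-\rho_1A_1x_2),\qquad x_2=Q_C(x_1-\rho_2A_2x_1). \tag{1.2}
$$

In Hilbert space this is the system of Ceng, Wang and Yao [6], and the case $A_1=A_2$ is due to Verma [19]. Requiring also $x_1=x_2$ gives the classical variational inequality.

For a classical variational inequality the step size is an auxiliary parameter, and Korpelevich's method [12] handles all monotone Lipschitz operators. In a system, the steps are part of the problem. The convergence theorems in [6, 10, 11, 19] restrict the constants so that the maps $g_i-\rho_iA_i$ are contractive or nonexpansive. This leaves open whether such restrictions belong to the algorithms or to the problem, and whether some analogue of the extragradient method could remove them.

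We answer this question for systems of any number of inequalities,

$$
x_i=Q_C(T_ix),\qquad T_ix=\sum_{j=1}^mT_{ij}x_j,\qquad i=1,\dots,m. \tag{1.3}
$$

Each nonzero $T_{ij}$ is a linear combination of the identity and of independently chosen operators with prescribed constants. Under the irreducibility and diagonal assumptions of Definition 2.2, which (1.1) satisfies, we define a number $\kappa$. Theorems 3.1 and 3.2 show that the following are equivalent.

1. $\kappa\le1$.
2. Every instance with bounded $C$, in every $L^p$ space, has a solution.
3. For each $\varepsilon>0$, a number of evaluations independent of the dimension suffices to reach residual $\varepsilon$ whenever $C$ lies in the unit ball.
4. For each $\varepsilon>0$, some randomized algorithm does this in $\ell_p^d$ with $e^{o(d)}$ evaluations and success probability at least $1/2$.

Thus, in the worst case over the prescribed constants, either a simple explicit iteration works or every method has exponential cost. The corollaries locate the boundary. In Hilbert space, the step restriction in [11, Corollary 3.2] is sharp, apart from its endpoint, when the two inequalities have the same constants. For unequal constants we find the exact region, which is in general larger.

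Several earlier ideas are relevant. Weighted monotonicity as a sufficient condition goes back to Rosen [17]. Our construction of the weights is a separation argument of the kind used in the lossless S-procedure [15]. Related criteria for cycles and compositions appear in [2, 4]. Exponential lower bounds for Lipschitz fixed point problems are due to Hirsch, Papadimitriou and Vavasis [9] and, for randomized algorithms, Babichenko [3]. The closest hardness result we know is the sharp transition for slightly expansive problems in performative prediction [1]. On the algorithmic side, polynomial-time methods are now known for nonexpansive maps of $\ell_p^d$ [7, 20].

These results do not determine the boundary for (1.3). The maps $T_{ij}$ may be expansive in a tractable system, and a hard instance must respect every prescribed constant while using one common retract $C$. The main step here, Lemma 3.1, constructs such an instance from an arbitrary failure of weighted accretivity.

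Section 2 contains the definitions and auxiliary facts. Section 3 proves the two sides of the dichotomy and then computes the thresholds.

## 2. Preliminaries

Put $\phi(t)=|t|^{p-1}\operatorname{sgn}t$. We use $Jx=\phi\circ x$, a positive multiple of the normalized duality mapping. Thus $\langle x,Jx\rangle=\|x\|^p$. We write $\operatorname{clip}t$ for the point of $[-1,1]$ nearest to $t$, and apply it to functions pointwise.

**Definition 2.1.** A mapping $A:E\to E$ is *$r$-accretive* if

$$
\langle Ax-Ay,J(x-y)\rangle\ge r\|x-y\|^p,\qquad \forall x,y\in E.
$$

For $L>0$ and $-L\le r<L$, let $\mathcal A(r,L)$ be the class of $r$-accretive, $L$-Lipschitz mappings. A member is *strict* if it belongs to $\mathcal A(r',L')$ for some $r'>r$ and $L'<L$.

The class $\mathcal A(-L,L)$ consists of all $L$-Lipschitz mappings. The scalar operators $aI$ with $r<a<L$ are strict. By mixing with one of them, every matrix in the class is a limit of strict matrices. Strict matrices are closed under $\ell_p$-direct sums. A strict mapping stays in its class after adding a mapping with sufficiently small Lipschitz constant.

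**Definition 2.2.** A *type* consists of a strongly connected directed graph on $\{1,\dots,m\}$, with at least one arc and with loops allowed, together with an expression

$$
T_{ij}=c_{ij}I+\sum_k a_{ijk}A_{ijk},\qquad A_{ijk}\in\mathcal A(r_{ijk},L_{ijk}), \tag{2.1}
$$

for each arc $(i,j)$. Each sum is finite and nonempty, and $a_{ijk}\ne0$. For all other pairs, $T_{ij}=0$. We require that for each $i$ some choice of strict scalar operators gives

$$
T_{ii}=t_iI,\qquad t_i<1. \tag{2.2}
$$

This is automatic when there are no loops.

An *instance* of the type is a choice of $E$, $C$ and the operators $A_{ijk}$. It is *normalized* if $C$ lies in the unit ball. The *residual* of $x\in C^m$ is

$$
\operatorname{res}(x)=\max_i\|x_i-Q_C(T_ix)\|.
$$

**Definition 2.3.** Let $B=(B_{ij})$ be obtained from (2.1) by choosing matrices on $\ell_p^n$ in the prescribed classes. For $h\in(\ell_p^n)^m$ put

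$$
q_i(B,h)=\sum_j\langle B_{ij}h_j,Jh_i\rangle .
$$

The *gain* of the type is

$$
\kappa=\sup_{n,\ B,\ h\ne0}\ \min_{i:\,h_i\ne0}\frac{q_i(B,h)}{\|h_i\|^p}. \tag{2.3}
$$

Taking an index with largest $\|h_i\|$ shows that $\kappa$ is finite. Restricting (2.3) to strict matrices does not change it.

**Lemma 2.1** ([16]). *A retraction $Q$ of a smooth Banach space onto a closed convex set $C$ is sunny and nonexpansive if and only if $\langle u-Qu,J(z-Qu)\rangle\le0$ for every $u$ and every $z\in C$.*

For a given $u$, at most one point of $C$ can play the role of $Qu$ in this inequality. This follows by adding the inequalities for two such points.

The next estimate is of a familiar kind; compare [14].

**Lemma 2.2.** *If $F:E\to E$ is $\gamma$-accretive and $L$-Lipschitz, with $\gamma\ge0$, then for $\alpha>0$,*

$$
\operatorname{Lip}(I-\alpha F)\le\frac{1+\alpha^2L^2}{1+\alpha\gamma}.
$$

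*Proof.* Put $k=x-y-\alpha(Fx-Fy)$. Then $\|y+k-x\|\le\alpha L\|x-y\|$, and

$$
\begin{aligned}
(1+\alpha\gamma)\|k\|&\le\|k+\alpha(F(y+k)-Fy)\|\\
&=\|x-y+\alpha(F(y+k)-Fx)\|\le(1+\alpha^2L^2)\|x-y\|.\qquad\square
\end{aligned}
$$

Half-spaces depending on two coordinates are known to be nonexpansive retracts of $\ell_p$; see [8]. We need an explicit description of their normals.

**Lemma 2.3.** *Let $D\subset\ell_p^n$ be a nonempty polytope defined by finitely many inequalities $\langle\ell,z\rangle\le b_\ell$, where each $\ell$ has at most two nonzero coordinates. Then:*

(i) *$\langle J\ell,Jw\rangle$ has the same sign as $\langle\ell,w\rangle$;*

(ii) *$D$ is a sunny nonexpansive retract;*

(iii) *$Q_D(z+\sum\lambda_\ell J\ell)=z$ whenever $z\in D$, $\lambda_\ell\ge0$, and the sum runs over constraints active at $z$.*

*Proof.* If $\ell$ is supported in $\{a,b\}$, then $\langle J\ell,Jw\rangle=\phi(\ell_aw_a)-\phi(-\ell_bw_b)$. This proves (i).

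Fix $u$ and consider the mapping

$$
z\mapsto z-u+k\sum_\ell(\langle\ell,z\rangle-b_\ell)_+J\ell .
$$

By (i), each term of the sum pairs nonnegatively with $J(z-y)$ for every $y\in D$. The whole mapping pairs positively with $J(z-y)$ on large spheres about $y$, so it has a zero $z_k$ by Brouwer's theorem. Pairing the equation with $J(z_k-y)$ gives

$$
\langle u-z_k,J(y-z_k)\rangle\le0,\qquad \|z_k-y\|\le\|u-y\|.
$$

Every cluster point as $k\to\infty$ lies in $D$, since otherwise a penalty term in the pairing would tend to infinity. Lemma 2.1 gives (ii). Together with (i), it also gives (iii). $\square$

**Lemma 2.4** ([18]). *There is $\varepsilon_1>0$ such that finding an $\varepsilon_1$-approximate Nash equilibrium is PPAD-hard for polymatrix games of degree at most three, with two actions per player and payoffs in $[0,1]$.*

## 3. Main results

Fix $p$ and a type. Unless stated otherwise, constants depend only on these data. Write $T=(T_1,\dots,T_m)$.

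**Theorem 3.1.** *There are weights $w_1,\dots,w_m>0$ such that every instance satisfies*

$$
\sum_iw_i\langle T_ix-T_iy,J(x_i-y_i)\rangle\le\kappa\sum_iw_i\|x_i-y_i\|^p. \tag{3.1}
$$

*Moreover:*

(a) *If $\kappa<1$, every instance has a unique solution. For a suitable $\alpha>0$, the iteration*

$$
x_i^{n+1}=Q_C\big[(1-\alpha)x_i^n+\alpha T_ix^n\big] \tag{3.2}
$$

*converges to it at a linear rate independent of the instance.*

(b) *If $\kappa=1$, every instance with bounded $C$ has a solution.*

(c) *For every normalized instance and $0<\varepsilon\le1$, an explicit iteration finds $x\in C^m$ with*

$$
\operatorname{res}(x)\le2(\kappa-1)_++\varepsilon,
$$

*using $O(\varepsilon^{-2}\log(2/\varepsilon))$ evaluations of the operators and of $Q_C$.*

*Proof.* Let $\mathcal V\subset\mathbb R^m$ consist of the vectors

$$
\big(q_i(B,h)-\kappa\|h_i\|^p\big)_{i=1}^m
$$

for all $n,B,h$. Scaling $h$ shows that $\mathcal V$ is a cone, and taking direct sums shows that it is closed under addition. By (2.3), it misses the open positive orthant. Hence there is $w\ge0$, $w\ne0$, with $\langle w,v\rangle\le0$ on $\mathcal V$.

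Suppose that $(i,j)$ is an arc with $w_i>0=w_j$. Take $n=1$ and choose scalars with $B_{ij}\ne0$. Let $h_i=1$, $h_j=s$, and let the other components vanish. Then $\langle w,v\rangle=w_i(B_{ii}+B_{ij}s-\kappa)$ is unbounded above in $s$, a contradiction. By strong connectivity, all weights are positive. This proves (3.1) for matrices.

Now consider any instance. By density we may assume that the differences $h_i=x_i-y_i$ are simple functions. They lie in the span $Y\cong\ell_p^n$ of finitely many disjoint indicators. The conditional expectation $\Pi$ onto $Y$ has norm one and satisfies $\langle\Pi u,Jz\rangle=\langle u,Jz\rangle$ for $z\in Y$. So if $A\in\mathcal A(r,L)$, the mapping $z\mapsto\Pi A(y_j+z)$ belongs to the same class on $Y$.

Mollify this mapping and average its derivative over $[0,h_j]$. The resulting matrices belong to $\mathcal A(r,L)$. A subsequential limit $\bar A$ satisfies $\bar Ah_j=\Pi(Ax_j-Ay_j)$. Doing this for every operator reduces (3.1) to the matrix case.

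Give $E^m$ the norm $(\sum w_i\|x_i\|^p)^{1/p}$. It is again an $L^p$ space. By (3.1), $F=I-T$ is $(1-\kappa)$-accretive, and it has a Lipschitz bound $L$ depending only on the type. By Lemma 2.1, the fixed points of (3.2) are exactly the solutions, for every $\alpha>0$.

(a) Put $\gamma=1-\kappa$ and $\alpha=\gamma/(2L^2)$. By Lemma 2.2, the iteration map has Lipschitz constant at most $1-\gamma^2/(6L^2)$.

(b) For $u\in C^m$, apply the argument of (a) to $x\mapsto Fx+x-u$, and call the solution $R(u)$. Adding the variational inequalities for $R(u)$ and $R(v)$ shows that $R:C^m\to C^m$ is nonexpansive. A nonexpansive self-map of a nonempty bounded closed convex subset of a uniformly convex space has a fixed point [5]. Any fixed point of $R$ solves (1.3).

(c) Fix $u\in C^m$ and put $\delta=(\kappa-1)_++\varepsilon/4$. The mapping $x\mapsto Fx+\delta(x-u)$ is $\varepsilon/4$-accretive. The solution $\bar x$ of its variational inequality satisfies

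$$
\bar x_i=Q_C\big(T_i\bar x-\delta(\bar x_i-u_i)\big),
$$

so $\operatorname{res}(\bar x)\le2\delta$. The residual is Lipschitz, with a constant depending only on the type. The contraction estimate in (a) now gives the stated number of steps. $\square$

We turn to $\kappa>1$. The next lemma encodes an arbitrary Lipschitz variational inequality on a cube in a system of the given type.

**Lemma 3.1.** *Suppose that $\kappa>1$. There are an integer $d_0$, a polytope $D\subset[-1,1]^{d_0}$ and a constant $M$ with the following property.*

*Let $\Omega$ be a finite measure space and $\Lambda\ge1$. Let $V:L^p(\Omega)\to L^p(\Omega)$ be $\Lambda$-Lipschitz, with $\|Vs\|_\infty\le\Lambda(1+\|s\|_\infty)$. Then there is an instance with*

$$
E=L^p(\Omega;\ell_p^{d_0}),\qquad C=\{x:x\in D\text{ almost everywhere}\},
$$

*such that every $x\in C^m$ determines a function $s$, $|s|\le1$, with*

$$
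\|s-\operatorname{clip}(s+Vs)\|\le M\Lambda\operatorname{res}(x). \tag{3.3}
$$

*The map $x\mapsto s$ is a clipped affine map independent of $V$. All operators but one are affine and independent of $V$. The remaining one is an affine map plus a composition of $V$ with affine maps, and these affine maps depend on $V$ only through $\Lambda$. If $p$, $\Lambda$ and the constants of the type are rational, then $D$ and all these affine maps can be taken rational.*

*Proof.* **Step 1: a singular linear system.** Choose strict matrices on some $\ell_p^{n_0}$ and $h\ne0$ such that $q_i(B,h)>\|h_i\|^p$ whenever $h_i\ne0$. After a small perturbation, each nonzero $h_i$ has all its coordinates nonzero. For these indices put

$$
N_{ij}=\delta_{ij}\|h_i\|^p-\langle B_{ij}h_j,Jh_i\rangle .
$$

The row sums of $N$ are negative. Hence $N+H$ is singular for some positive diagonal matrix $H$. Expanding $\det(N+H)$ in the entries of $H$ shows that $N$ has a negative principal minor. Let $S$ be a minimal index set with $\det N_S<0$, and choose $t>0$ with $\det(N_S+tI)=0$. By minimality, every proper principal minor of $N_S+tI$ is positive.

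For each $i\in S$, add a new coordinate, denoted by $(i)$. Extend all operators to the new coordinates by strict scalars satisfying (2.2). Give $h_i$ the value $u_i>0$ in coordinate $(i)$, where $(1-t_i)u_i^p=t$, and the value zero in the other new coordinates. This replaces $N_S$ by $N_S+tI$. Keeping the same notation, we now have, in dimension $d_0=n_0+|S|$,

$$
\det N_S=0,\qquad\text{all proper principal minors of }N_S\text{ are positive}. \tag{3.4}
$$

In the rational case, let $b$ be the denominator of $p$. Approximate the matrices by rational ones, and approximate the nonzero coordinates of the $h_i$ by signed $b$-th powers of rationals. Then $N_S$ is rational. The adjugate of the matrix in (3.4) has rank one and positive diagonal, so none of its cofactors vanishes. There is an arc $(i,j)$ within $S$, since otherwise $N_S$ would be positive diagonal. Adding a small rational multiple of $z\mapsto\langle z,Jh_j\rangle h_i$ to one operator on that arc therefore restores (3.4).

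**Step 2: one retract for all the inequalities.** Put $\beta_{ia}=h_{i,a}/u_i$ for $a\le n_0$, and define

$$
D=\big\{z\in[-1,1]^{d_0}:\ z_a/\beta_{ia}\le z_{(i)}\ \text{ for } i\in S,\ a\le n_0\big\}.
$$

By Lemma 2.3, $D$ is a sunny nonexpansive retract. So is $C$, and $Q_C$ acts pointwise by $Q_D$.

For $i\in S$, consider the $d_0-1$ equations

$$
z_a/\beta_{ia}=z_{(i)}\quad(a\le n_0),\qquad z_{(j)}=1\quad(j\in S\setminus\{i\}). \tag{3.5}
$$

They define the line $\sum_{j\in S\setminus\{i\}}e_{(j)}+\mathbb Rh_i$. Small values of the parameter give points of $D$, so this line meets $D$ in a nondegenerate segment. After multiplying $h_i$ by a positive number, write this segment as $\{z_i+sh_i:|s|\le1\}$. This rescaling preserves (3.4). Put

$$
\pi_iv=\langle v,Jh_i\rangle/\|h_i\|^p .
$$

We claim that for every $R$ there is a vector $\nu_i$ such that

$$
Q_D(z_i+v+\nu_i)=z_i+\operatorname{clip}(\pi_iv)h_i\qquad(\|v\|\le R). \tag{3.6}
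$$

The normals $J\ell$ of the constraints (3.5) lie in $\ker\pi_i$, by Lemma 2.3(i). Each has a nonzero coordinate on which all the others vanish, so they form a basis of $\ker\pi_i$. At each endpoint $z_i\pm h_i$, a further constraint $\ell_\pm$ is active, with $\pm\langle\ell_\pm,h_i\rangle>0$. Hence $\pm\pi_iJ\ell_\pm>0$.

Let $s=\operatorname{clip}(\pi_iv)$. If $|\pi_iv|\le1$, then $v-sh_i\in\ker\pi_i$. Otherwise $v-sh_i$ is a bounded nonnegative multiple of the appropriate $J\ell_\pm$ plus an element of $\ker\pi_i$. In both cases the coefficients of the component in $\ker\pi_i$ are bounded in terms of $R$. Take $\nu_i$ to be a large integer multiple of the sum of the basis normals. Lemma 2.3(iii) gives (3.6). In the rational case, $D$, $z_i$, $\pi_i$ and $\nu_i$ are rational.

**Step 3: the operators.** Let $P_{ij}=\pi_iB_{ij}h_j$ for $i,j\in S$. By (3.4), $I-P$ is singular and its proper principal minors are positive. So $P\sigma=\sigma$ for a vector $\sigma$ with no zero entries. Relabel and normalize so that $1\in S$ and $\sigma_1=1=\max|\sigma_i|$. Row $1$ of $P$ is nonzero, so there is an arc $(1,j_0)$ with $j_0\in S$. For $i\notin S$ put $z_i=z_1+h_1$.

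Let the matrices act pointwise on $E$. With $\delta=\delta_0/\Lambda$, define

$$
v_i(x)=\sum_jB_{ij}(x_j-z_j)+\mathbf 1_{\{i=1\}}\,\delta\,V\!\left(\frac{\pi_{j_0}(x_{j_0}-z_{j_0})}{\sigma_{j_0}}\right)h_1,
$$

and

$$
T_ix=\begin{cases}z_i+v_i(x)+\nu_i,&i\in S,\\ z_1+v_i(x)+R'h_1+\nu_1,&i\notin S.\end{cases}
$$

The constant terms are absorbed into one operator in each row. The term involving $V$ is absorbed into one operator on the arc $(1,j_0)$. Since the matrices are strict, a sufficiently small fixed $\delta_0\in(0,1]$ makes this an instance of the prescribed type.

For $x\in C^m$, the functions $v_i(x)$ are pointwise bounded by a constant independent of $V$ and $\Omega$. Choose $R'$ so that $\pi_1v_i(x)+R'\ge1$, and then choose the $\nu_i$ so that (3.6) applies throughout. We obtain

$$
Q_C(T_ix)=z_i+s_ih_i\quad(i\in S),\qquad Q_C(T_ix)=z_i\quad(i\notin S),
$$

where $s_i=\operatorname{clip}(\pi_iv_i(x))$.

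**Step 4: decoding.** Put $\varepsilon=\operatorname{res}(x)$. The map $\delta V$ is $1$-Lipschitz, so for $i\in S$,

$$
s_i=\operatorname{clip}\Big(\sum_{j\in S}P_{ij}s_j+\mathbf 1_{\{i=1\}}\delta V(s_{j_0}/\sigma_{j_0})\Big)+\zeta_i,\qquad\|\zeta_i\|=O(\varepsilon). \tag{3.7}
$$

The vector $\sigma s_1$ satisfies the equations with $i\ne1$ exactly, because $P\sigma=\sigma$ and $|\sigma_is_1|\le1$. Let $P'$ be the restriction of $P$ to $S\setminus\{1\}$. Subtracting the two sets of equations gives, pointwise,

$$
(I-\Theta P')(s_i-\sigma_is_1)_{i\ne1}=(\zeta_i)_{i\ne1},
$$

where $\Theta$ is diagonal with entries in $[0,1]$. The determinant of $I-\Theta P'$ is affine in each entry of $\Theta$. At the vertices of the cube of such matrices it is a principal minor of $I-P'$, hence positive. The inverses are therefore uniformly bounded, and $\|s_i-\sigma_is_1\|=O(\varepsilon)$.

The equation with $i=1$ in (3.7) now yields

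$$
\|s_1-\operatorname{clip}(s_1+\delta Vs_1)\|=O(\varepsilon).
$$

The same estimate holds for $s=\operatorname{clip}\pi_1(x_1-z_1)$, since $\|s-s_1\|=O(\varepsilon)$. Finally,

$$
|a-\operatorname{clip}(a+\delta v)|\ge\delta\,|a-\operatorname{clip}(a+v)|\qquad(|a|\le1,\ v\in\mathbb R),
$$

which proves (3.3). $\square$

We need hard fixed point problems whose Lipschitz constant and accuracy do not depend on the dimension. The following construction combines the chain of triangles of Lin and Sternfeld [13] with a hidden path, as in [3, 9]. Let $L_n^p$ denote $L^p$ of the uniform probability on $n$ points.

**Lemma 3.2.** *There are absolute constants $\Lambda_0,\eta,c>0$ with the following properties. All maps $f$ below are $\Lambda_0$-Lipschitz and satisfy $|f(s)|\le1$ pointwise.*

(a) *There is $f:L^p[0,1]\to L^p[0,1]$ with $\|f(s)-s\|>\eta$ whenever $|s|\le1$.*

(b) *For all large $n$ there is a random $f:L_n^p\to L_n^p$ such that any algorithm making at most $e^{cn}$ evaluations finds $s$ with $|s|\le1$ and $\|f(s)-s\|\le\eta$ with probability at most $e^{-cn}$.*

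*Proof.* In $\ell_1$, put $\gamma(k+\theta)=(1-\theta)e_k+\theta e_{k+1}$ for integers $k\ge0$ and $0\le\theta\le1$. Let

$$
\Delta=\{\lambda\gamma(u):0\le\lambda\le1,\ u\ge0\},\qquad\psi(u)=\min\{1,(u-1)_+\}.
$$

Define $G:\Delta\to\Delta$ by

$$
G(\lambda\gamma(u))=\begin{cases}
e_0,&0\le\lambda\le\frac18,\\
[1-(8\lambda-1)\psi(u)]\,e_0,&\frac18\le\lambda\le\frac14,\\
[1-(3-8\lambda)\psi(u)]\,\gamma((u-2)_+),&\frac14\le\lambda\le\frac38,\\
\gamma((u+24\lambda-11)_+),&\frac38\le\lambda\le\frac12,\\
\gamma(u+1),&\frac12\le\lambda\le1.
\end{cases}
$$

The pieces agree on their boundaries, and the formula is bounded and Lipschitz in $(\lambda,u)$. Also $\|\gamma(u)-\gamma(u')\|_1\ge\min\{1,|u-u'|\}$, and $G$ is constant near zero. Hence $G$ is Lipschitz on $\Delta$.

We have

$$
\|Gy-y\|_1\ge1/8\qquad(y\in\Delta). \tag{3.8}
$$

In the first and fourth ranges, $\|Gy\|_1=1$ and $\|y\|_1\le1/2$. The same holds in the second and third ranges when $u\le1$. When $u\ge1$ in those two ranges, $Gy$ and $y$ have disjoint supports. In the last range, write $u=k+\theta$. Coordinates $k$ and $k+2$ contribute $\lambda(1-\theta)+\theta\ge1/2$.

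We extend $G$ to finitely supported nonnegative sequences $t$. Put

$$
\tau(t)=\sup_{|k-l|\ge2}\min\{t_k,t_l\},\qquad t'_k=(t_k-\tau(t))_+,
$$

and define $G(t)=G(t'/\max\{1,\|t'\|_1\})$. The sequence $t'$ is supported on at most two adjacent indices, and $t'=t$ on $\Delta$. The extension is thus well defined and $\Lambda_0$-Lipschitz from the supremum norm to $\ell_1$, for an absolute $\Lambda_0$. If $t$ is supported in $[0,j]$, then $G(t)$ is supported in $[0,j+1]$. Fix $\eta>0$ with $3\Lambda_0\eta<1/8$.

Given sign functions $a_0,a_1,\dots$, put

$$
t_k(s)=(\langle\operatorname{clip}s,a_k\rangle-\eta)_+,\qquad f(s)=\sum_kG(t(s))_k\,a_k .
$$

This map is $\Lambda_0$-Lipschitz, and $|f(s)|\le1$.

(a) Take the Rademacher functions. Then $t(s)$ has finite support. Suppose that $|s|\le1$ and $\|f(s)-s\|\le\eta$, and put $y=G(t(s))$. Using only $|\langle a_k,a_l\rangle|\le\eta$ for $k\ne l$, we get $|\langle s,a_k\rangle-y_k|\le2\eta$. Hence $\|t(s)-y\|_\infty\le3\eta$, and

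$$
\|y-Gy\|_1\le3\Lambda_0\eta<1/8,
$$

contrary to (3.8).

(b) Put $N=\lceil e^{\eta^2n/8}\rceil$. Choose $a_0,\dots,a_{N+1}$ independently and uniformly from $\{\pm1\}^n$, and set $t_k=0$ for $k>N$. Suppose that all pairwise correlations are at most $\eta$ in absolute value. If $t_N(s)=0$, then $G(t(s))$ is supported in $[0,N]$, and the argument in (a) applies. So every successful output has $t_N(s)>0$.

Fix the algorithm's internal randomness. Count its output as the last of at most $N$ queries $s^0,s^1,\dots$. Simulate a run in which query $s^j$ is answered after replacing $t_k(s^j)$ by zero for $k>j$. By induction, $s^j$ depends only on $a_0,\dots,a_j$. Hoeffding's inequality gives

$$
\Pr\{t_k(s^j)>0\}\le e^{-\eta^2n/2}\qquad(j<k\le N).
$$

Each pairwise correlation exceeds $\eta$ in absolute value with probability at most $2e^{-\eta^2n/2}$. Outside an event of probability at most $2(N+2)^2e^{-\eta^2n/2}$, the simulated run is therefore the true run and its output is unsuccessful. $\square$

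**Theorem 3.2.** *Suppose that $\kappa>1$. There are $\varepsilon_0,c>0$ and an integer $d_0$ such that:*

(a) *Some normalized instance in $L^p[0,1]$ has $\operatorname{res}(x)>\varepsilon_0$ for every $x\in C^m$.*

(b) *For every large multiple $d$ of $d_0$, there is a distribution of normalized instances in $\ell_p^d$, all on the same known polytope, on which any randomized algorithm using at most $e^{cd}$ operator evaluations reaches residual $\varepsilon_0$ with probability at most $e^{-cd}$.*

(c) *If $p$ and the constants of the type are rational, then reaching residual $\varepsilon_0/d$ is PPAD-hard for normalized instances in $\ell_p^d$ with explicitly given affine operators and polytope $C$.*

*Proof.* Take $f$ from Lemma 3.2 and apply Lemma 3.1 to $Vs=f(s)-\operatorname{clip}s$. For $|s|\le1$ we have $\operatorname{clip}(s+Vs)=f(s)$. Thus a point with sufficiently small residual determines $s$ with $\|f(s)-s\|\le\eta$. Each operator evaluation needs at most one evaluation of $f$.

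The spaces obtained are isometric to $L^p[0,1]$ and $\ell_p^{nd_0}$. The dilation $A\mapsto\theta A(\cdot/\theta)$ preserves every class $\mathcal A(r,L)$, and dilation by $\theta=1/d_0$ normalizes the instance. This proves (a) and (b).

For (c), take a game as in Lemma 2.4, and let $\Omega$ be its set of players with counting measure. Let player $a$ use the first action with probability $(1+s_a)/2$. Let $(Vs)_a$ be the payoff of that action minus the payoff of the second. Since the degree is bounded, the affine map $V$ satisfies the hypotheses of Lemma 3.1 with an absolute $\Lambda$.

Suppose that $s'=\operatorname{clip}(s+Vs)$ and $\|s'-s\|_\infty\le\varepsilon$. Then $(Vs)_a>\varepsilon$ forces $s'_a=1$, and $(Vs)_a<-\varepsilon$ forces $s'_a=-1$. Also $\|Vs'-Vs\|_\infty=O(\varepsilon)$. Hence $s'$ is an $O(\varepsilon)$-approximate equilibrium.

Lemma 3.1 therefore gives a polynomial-time reduction to rational affine instances with $C\subset[-1,1]^d$ and constant accuracy. Dilation by $1/d$ normalizes them. $\square$

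We now compute the gain of (1.1) in Hilbert space. For $0\le\theta\le\pi$, put

$$
H_{r,L}(\theta)=L\cos\big(\max\{0,\ \theta-\arccos(r/L)\}\big).
$$

Recall that $A$ is *$(\omega,\xi)$-relaxed cocoercive*, for $\omega,\xi>0$, if

$$
\langle Ax-Ay,x-y\rangle\ge\xi\|x-y\|^2-\omega\|Ax-Ay\|^2 .
$$

**Corollary 3.1.** *Let $p=2$, $A_i\in\mathcal A(r_i,\mu_i)$ and $g_i\in\mathcal A(r_i',\lambda_i)$. The gain of (1.1) is*

$$
\kappa=\max_{0\le\theta\le\pi}\sqrt{S_1(\theta)_+\,S_2(\theta)_+},\qquad S_i(\theta)=H_{r_i',\lambda_i}(\theta)+\rho_iH_{r_i,\mu_i}(\pi-\theta). \tag{3.9}
$$

*If $g_i=I$, the first term of $S_i$ is replaced by $\cos\theta$.*

*Theorems 3.1 and 3.2 remain true, with the same $\kappa$, when $A_i$ ranges over the $\mu_i$-Lipschitz, $(\omega_i,\xi_i)$-relaxed cocoercive mappings, provided that $r_i=\xi_i-\omega_i\mu_i^2\in(-\mu_i,\mu_i)$.*

*Proof.* Let $h,k$ be unit vectors at angle $\theta$, and let $A$ be a matrix in $\mathcal A(r,L)$. Write $Ah=ah+v$ with $v\perp h$. Then $a\ge r$ and $a^2+\|v\|^2\le L^2$, so

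$$
\langle Ah,k\rangle\le a\cos\theta+\|v\|\sin\theta\le H_{r,L}(\theta).
$$

In the plane, equality is attained by multiplication by a complex number $z$ with $|z|=L$ and $\operatorname{Re}z\ge r$.

The operators are chosen independently. So for nonzero $h_1,h_2$ at angle $\theta$, the largest possible ratios in (2.3) are $S_1(\theta)\|h_2\|/\|h_1\|$ and $S_2(\theta)\|h_1\|/\|h_2\|$. If one component of $h$ vanishes, the ratio is zero. Optimizing the quotient of the norms gives (3.9).

The relaxed cocoercive mappings in the statement belong to $\mathcal A(r_i,\mu_i)$, so Theorem 3.1 applies to them. For Theorem 3.2, call a matrix strict if its norm is less than $\mu_i$ and it is $(\omega_i,\xi')$-relaxed cocoercive for some $\xi'>\xi_i$.

The extremal complex numbers above are limits of strict ones: move them slightly along the circle into $\operatorname{Re}z>r_i$, then shrink them slightly. Scalars just below $\mu_i$ are also strict. Strictness is preserved by orthogonal sums, pointwise extension and small Lipschitz perturbations. These are the only properties of the class used in Lemma 3.1. $\square$

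**Corollary 3.2.** *Consider (1.2) in Hilbert space.*

(a) *Let $A_i\in\mathcal A(r_i,\mu_i)$ and $\theta_i=(1-2\rho_ir_i+\rho_i^2\mu_i^2)^{1/2}$. If both inequalities have the same constants $\rho,r,\mu$, then $\kappa=\theta_1$. Thus $\kappa\le1$ exactly when $\rho\le2r/\mu^2$.*

(b) *For arbitrary constants with $0\le\rho_ir_i\le1$,*

$$
2\kappa^2=\theta_1\theta_2+(1-\rho_1r_1)(1-\rho_2r_2)+\rho_1\rho_2\sqrt{(\mu_1^2-r_1^2)(\mu_2^2-r_2^2)} .
$$

(c) *Let $A_i$ range instead over the $\alpha_i$-inverse strongly monotone mappings, that is, those with $\langle A_ix-A_iy,x-y\rangle\ge\alpha_i\|A_ix-A_iy\|^2$. Then $\kappa\le1$ if and only if*

$$
\frac{\rho_1}{\alpha_1}+\frac{\rho_2}{\alpha_2}\le4. \tag{3.10}
$$

*Proof.* (a) The function $S_1$ is the support function of the planar set $\{1-\rho z:|z|\le\mu,\ \operatorname{Re}z\ge r\}$. Its maximum is the largest modulus in that set, namely $\theta_1$.

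(b) For $j=1,2$ put $\zeta_j=1-\rho_jr_j+\mathrm i\rho_j\sqrt{\mu_j^2-r_j^2}$. Its argument lies in $[0,\pi/2]$. On that interval $S_j(\theta)=|\zeta_j|\cos(\theta-\arg\zeta_j)$, and on $[\pi/2,\pi]$ the function $S_j$ decreases. The product in (3.9) is therefore largest at the mean of the two arguments. Its value there is $(|\zeta_1\zeta_2|+\operatorname{Re}\zeta_1\bar\zeta_2)/2$.

(c) These mappings are exactly $(I+N_i)/(2\alpha_i)$ with $N_i\in\mathcal A(-1,1)$. Put $a_i=\rho_i/(2\alpha_i)$ and $u=1-\cos\theta$. The computation in Corollary 3.1 gives $S_i=1+(a_i-1)u$. If $a_1+a_2>2$, the product exceeds $1$ for small $u>0$. If $a_1+a_2\le2$, then $S_1+S_2\le2$, so $(S_1)_+(S_2)_+\le1$. $\square$

Condition (3.10) should be compared with the separate restrictions $\rho_i<2\alpha_i$ in [6]. It allows one forward map to be expansive, and no larger region is possible.

**Corollary 3.3.** *Let $1<p<\infty$, and consider (1.2) with $A_1,A_2\in\mathcal A(r,\mu)$, $0\le r<\mu$. There is a constant $C_p$, depending only on $p$, such that for $\rho_1=\rho_2=\rho$,*

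$$
\rho\le r/\mu^2\ \Longrightarrow\ \kappa\le1,\qquad\rho>C_p\,r/\mu^2\ \Longrightarrow\ \kappa>1 .
$$

*If $r=0$, then $\kappa>1$ for all $\rho_1,\rho_2>0$.*

*Proof.* If $\rho\le r/\mu^2$, both maps $I-\rho A_i$ are nonexpansive by Lemma 2.2. Choosing the larger component of $h$ in (2.3) gives $\kappa\le1$.

For the other implication, work in $\ell_p^2$ with $u=(1,1)$ and $v=(1,-1)$. Define

$$
Bu=v,\qquad Bv=-(p-1)u+Mv .
$$

For $x=su+tv$, put $\Phi_\pm=\phi(s+t)\pm\phi(s-t)$. Then

$$
\langle Bx,Jx\rangle=s\Phi_--(p-1)t\Phi_++Mt\Phi_- .
$$

On the circle $s^2+t^2=1$, Taylor expansion at $t=0$ and compactness show that the sum of the first two terms is $O(|t|^3)$, while $t\Phi_-\ge c_pt^2$ with $c_p>0$. Fix $M$ so large that $B$ is accretive.

For $\tau>0$, let $\theta>0$ solve $(p-1)\tau\theta^2+(2-\tau M)\theta=\tau$, and put $\lambda=1+(p-1)\tau\theta$. Direct calculation gives

$$
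(I-\tau B)(u+\theta v)=\lambda(u-\theta v).
$$

Moreover $\theta(1+\lambda)\ge\tau$, so $\lambda^2\ge1+(p-1)\tau^2$. Conjugating $B$ by the exchange of coordinates gives an accretive $B'$ with $(I-\tau B')(u-\theta v)=\lambda(u+\theta v)$.

Take $C_p=\max\{4,\ 8\|B\|^2/(p-1)\}$ and suppose that $\rho>C_pr/\mu^2$. If $\rho\mu>2$, the choice $A_1=A_2=\mu I$ and $h_2=-h_1$ already gives $\kappa>1$. Otherwise $r<\mu/2$ and $\rho r<1$. Put

$$
a=\frac{\mu}{2\|B\|},\qquad A_1=rI+aB,\qquad A_2=rI+aB',\qquad\tau=\frac{\rho a}{1-\rho r}.
$$

With $h_1=u-\theta v$ and $h_2=u+\theta v$, both ratios in (2.3) equal $(1-\rho r)\lambda$. Therefore

$$
\kappa\ge\big[(1-\rho r)^2+(p-1)\rho^2a^2\big]^{1/2}>1 .
$$

When $r=0$, unequal steps reduce to equal ones by scaling down one operator. $\square$

**Remark 3.1.** (i) The last assertion of Corollary 3.3 rules out an efficient analogue of the extragradient method for (1.2) with general monotone Lipschitz operators, however small the fixed steps are. The freedom to choose $A_1\ne A_2$ is essential. If $A_1=A_2=A$, every solution $x$ of the classical variational inequality for $A$ gives the solution $(x,x)$ of Verma's system.

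(ii) Let $K$ be the smoothness constant used in [11]. When $C$ has more than one point, condition (3.5) of that paper forces $m_1\ge(1-1/(2K^2))^{1/2}$ and $1-m_1>(1-1/(2K^2))^{1/2}$. Hence $2K^2<4/3$. In $L^p$ of dimension at least two, with $p\ge2$, one has $2K^2=p-1$, so its convergence theorem applies only for $p<7/3$. Theorems 3.1 and 3.2 cover every $1<p<\infty$. For $p\ne2$ the exact criterion is (2.3), and we do not obtain a closed formula like (3.9).
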